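\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{A degree law for statistical query estimation in Gaussian varying index coefficient quantile regression with many indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Varying index coefficient quantile regression describes a conditional quantile by $d$ link functions, each applied to its own sparse combination of $p$ covariates. We determine how many observations are needed to fit this model efficiently. The index covariates are standard Gaussian, the multiplying covariates are independent and sub-Gaussian, the loadings are $s$-sparse with $(ds)^2\le p^{1-\zeta}$ for some $\zeta>0$, and $d$ is at least a large multiple of $\log n$. The error has a bounded conditional density that is bounded below near zero. For every polynomial link of degree $D$, the threshold is $ds^D$ up to logarithms. Above it, one linear program is consistent. Below it, statistical query procedures with polynomially many queries and low-degree tests fail, provided the density lower bound is a sufficiently small constant. For every link that is not a polynomial, the same failure occurs at each sample size $ds^\alpha$, with a density bound depending on $\alpha$. Exhaustive search needs only about $ds\log p$ observations. The lower bounds hold for known links and for errors whose density on $[-1,1]$ does not depend on the covariates. They also cover variable selection and the identification of linear components.
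\end{abstract}

\section{Introduction}

Semiparametric index models are meant to make nonlinear effects estimable at nearly the cost of linear ones. The varying index coefficient model (VICM) of Ma and Song \cite{MS} does this for interactions, by letting the coefficient of each covariate depend on its own index. Li and Lv \cite{LL} developed its quantile version with high-dimensional loadings. For a level $\tau\in(0,1)$, we write that model as
\begin{equation}\label{model}
Y=Q(X,Z)+\varepsilon,\qquad Q(X,Z)=\frac1{\sqrt d}\sum_{l=1}^d m_l(Z^T\beta_l)X_l,\qquad P(\varepsilon\le0\mid X,Z)=\tau .
\end{equation}
Here $X\in\mathbb R^d$ has $X_1=1$, $Z\in\mathbb R^p$, the $m_l$ are link functions, and the loadings $\beta_l$ are unit vectors with at most $s$ nonzero entries. The factor $d^{-1/2}$ keeps the variance of $Q$ bounded. As usual in quantile regression \cite{KB}, the error may depend on the covariates. Its conditional density need only be bounded above, and bounded below by some $\kappa>0$ near zero.

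Li and Lv \cite{LL} study estimation, selection of loadings and identification of linear components when $p^3=o(n)$. Related results for a single index are in \cite{KX,MH}. The check loss is not convex in the loadings, and the analysis in \cite{LL} concerns a root of the estimating equations near the truth. It does not say whether that root can be found. For the mean version of the model, Na, Yang, Wang and Kolar \cite{Na} answered this question by Stein's identity. Suppose the design is Gaussian, the error has conditional mean zero, sixth moments are bounded, and the average derivatives of the links stay away from zero. Then a thresholded sample moment recovers the loadings once $n\gg ds\log p$.

For Gaussian index models with independent noise, the cost of efficient estimation is governed by the \emph{lowest} degree that carries signal. This is the information exponent of \cite{BGJ} or, after transforming the response, the generative exponent of \cite{Dam}. The latter is at most two for every polynomial link \cite{CM,Dam}. Sparse loadings are treated in \cite{Chen}, and sums of many ridge functions in \cite{Def}.

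We show that quantile regression with many indices is governed by the \emph{highest} degree. Let $Z$ be standard Gaussian and independent of $X$, and let the $X_l$ be independent and sub-Gaussian. Suppose that $d\gg\log n$ and $(ds)^2\le p^{1-\zeta}$. For a common link that is a polynomial of degree $D$, a linear program is consistent once $n$ exceeds $ds^D$ by a logarithmic factor. When $\kappa$ is a small enough constant, statistical query procedures with polynomially many queries fail if $n\le c\,ds^D$. Now $ds^D$ is the order of the number of monomials in $Q$. These procedures therefore gain nothing from the index structure beyond the sparsity of that polynomial. For any other link, including increasing analytic ones such as $\tanh$, no fixed power of $s$ suffices for all $\kappa>0$. Exhaustive search is consistent in all these cases when $n\gg ds\log p$.

The closest lower bounds use the hidden-direction method of \cite{DKS}. With arbitrary labels, polynomial regression \cite{KKMS} is essentially optimal among statistical query procedures \cite{DKPZ}, but the model is then misspecified. Under Massart noise, lower bounds are known for biased halfspaces with Gaussian covariates \cite{DKKTZ} and for single neurons with specially constructed covariate laws \cite{DKRS}. Contaminated linear regression is studied in \cite{DGKPX}. For multi-index models, \cite{DIKR} derives hardness from the assumed existence of a response law with uninformative low moments. Our main task is to construct such a law inside the correctly specified model (\ref{model}), for every link of degree greater than the number of moments to be matched, with constants free of $d$.

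The construction rests on the following observation. The parts of the links above degree $k$ add up to a nearly Gaussian variable, which is nearly independent of every polynomial of degree at most $k$. Such polynomials therefore cannot rule out that $Q$ lies in any given interval. Outliers attached to observations with $Q$ in two fixed intervals can then cancel all moments up to order $k$ without moving the conditional quantile. Asymptotic independence of this kind is familiar for Wiener chaos \cite{NR}, and the use of duality to match moments follows \cite{DKPZ,DKKTZ}.

Section \ref{s2} gives the estimators and their upper bounds. Section \ref{s3} gives the lower bounds and the resulting degree law. Section \ref{s4} treats linear components, Section \ref{s5} works out examples, and Section \ref{s6} concludes. The regularity conditions and all proofs are in the Appendix.

\section{Polynomial Quantile Regression Estimation of Functions and Loadings}\label{s2}

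\subsection{Estimation procedures}

Let $(X_i,Z_i,Y_i)$, $1\le i\le n$, be independent observations from (\ref{model}). Put $\rho_\tau(u)=u\{\tau-I(u\le0)\}$ and $\mathcal L_n(F)=\sum_i\rho_\tau\{Y_i-F(X_i,Z_i)\}$. Let $H_j$ and $H_{\mathbf j}$ be the orthonormal Hermite polynomials in one and in $p$ variables. Fix a degree $k\ge1$, and let $L$ be the moment bound in the conditions of the Appendix.

\emph{Step 1.} Collect the functions $X_lH_{\mathbf j}(Z)$, for $l\le d$ and $1\le|\mathbf j|\le k$, in a vector $\phi$. Solve the linear program
\begin{equation}\label{lp}
\hat\lambda\in\arg\min\big\{\mathcal L_n(\lambda^T\phi):\ \|\lambda\|_1\le L(kds^k)^{1/2}\big\}.
\end{equation}
Write $\hat Q=\hat\lambda^T\phi=d^{-1/2}\sum_lX_l\hat F_l(Z)$.

\emph{Step 2.} Let $\hat\beta_l$ be a leading unit eigenvector of $E_Z(\nabla\hat F_l\nabla\hat F_l^T)$. This matrix is an explicit quadratic function of $\hat\lambda$.

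Step 1 is sparse linear quantile regression \cite{BC} on polynomial features, and Step 2 is the outer product of gradients \cite{Xia}. For fixed $k$, both take polynomial time.

As a benchmark we use an exhaustive search estimator $\tilde Q$. It minimizes $\mathcal L_n$ over the functions
\begin{equation}\label{ex}
d^{-1/2}\sum_{l=1}^dX_l\sum_{j=1}^kc_{lj}H_j([Z^Tb_l]_R),\qquad |c_{lj}|\le L,\quad\|b_l\|_2=1,\quad\|b_l\|_0\le s,
\end{equation}
where $[u]_R$ is $u$ clipped to $[-R,R]$.

To compare upper and lower bounds we use the statistical query (SQ) model of \cite{FGRVX}. An \emph{SQ procedure with sample size $n$} adaptively chooses functions $\psi(X,Z,Y)\in[0,1]$. For each one it receives a number within
\begin{equation}\label{tol}
\max\big[n^{-1},\{e(1-e)/n\}^{1/2}\big]\quad\text{of}\quad e=E\psi ,
\end{equation}
which is the typical accuracy of a sample mean. Any such answer is called valid, and the procedure must succeed for all valid answers.

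\subsection{Theoretical properties}

Conditions (C1)--(C3) of the Appendix state the design assumptions above. They also require centered links with bounded fourth moments, and a conditional error density that is at most $L$ everywhere and at least $\kappa$ on $[-1,1]$. Norms of functions are taken under the law of their arguments, which is $N(0,1)$ for links. Let $\Pi_k$ be the orthogonal projection onto polynomials of degree at most $k$, and define
\[
r_k^2=\frac1d\sum_{l=1}^d\|m_l-\Pi_km_l\|_2^2 .
\]

\begin{theorem}\label{t21}
Suppose that (C1)--(C3) hold. There is $C=C(k,L)$ such that, if
\[
\delta_n=\frac1\kappa\Big[Lr_k^2+C\Big\{\frac{ds^k\log^{k+2}(np)}n\Big\}^{1/2}\Big]\le1,
\]
then

(i) $E\|\hat Q-Q\|_1\le2\delta_n^{1/2}$;

(ii) $E\{d^{-1}\sum_l\|\Pi_km_l\|_2^2\sin^2\angle(\hat\beta_l,\beta_l)\}^{1/2}\le C'\delta_n^{1/2}$, where $C'=C'(k,L)$.

\noindent An SQ procedure with sample size $n$ attains the same bounds with a number of queries polynomial in $n$ and $p$.
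\end{theorem}

\begin{theorem}\label{t22}
Suppose that (C1)--(C3) hold with fixed $\kappa$, that the links belong to a fixed finite set, and that $n/(ds\log p)\to\infty$. For suitable slowly diverging $k$ and $R$, we have $E\|\tilde Q-Q\|_1\to0$, uniformly over the loadings and the error law.
\end{theorem}

\begin{remark}
If the links are polynomials of degree at most $k$, then $r_k=0$, and $\hat Q$ is consistent when $n\gg ds^k\log^{k+2}(np)$. This looks wasteful, since the model has only about $ds$ nonzero parameters. The next section shows that SQ procedures cannot avoid the waste.
\end{remark}

\section{Computational Lower Bounds for High-dimensional Loading Parameters}\label{s3}

We draw $B=(\beta_1,\dots,\beta_d)$ at random. Choose $d$ disjoint subsets of $\{1,\dots,p\}$ of size $s$ uniformly, and let $\beta_l$ equal $s^{-1/2}$ on the $l$th subset and zero elsewhere. Limits are taken as $n,p\to\infty$. Condition (C4) requires $(ds)^2\le p^{1-\zeta}$ and $d\ge C_*\log n$. When every $X_l$ takes values in $\{-1,1\}$, the second requirement is relaxed to $d\ge C_*$.

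Besides SQ procedures we consider low-degree tests. A statistic has \emph{order $K$} if it is a sum of functions that each involve at most $K$ observations \cite{BBHLS}. This includes all polynomials of degree $K$ in the data.

\begin{theorem}\label{t31}
Fix $\tau$, $L$, an integer $k\ge0$ and $t\in(0,1]$. There are a density $f_0$ with $\tau$th quantile zero, a constant $C_*$, and a constant
\[
\kappa\ge\exp\{-C_1(k+1)/t^2\},\qquad C_1=C_1(\tau,L),
\]
all depending only on $(\tau,L,k,t)$, with the following property.

Let the covariates satisfy (C1), and let $m_1,\dots,m_d$ be any links satisfying (C2) with $r_k\ge t$. For each $B$ there is a law $P_B$ that satisfies (\ref{model}) and (C3), and whose conditional error density equals $\kappa$ on $[-1,1]$. Let $P_0$ be the law under which $Y$ has density $f_0$ and is independent of $(X,Z)$. Under (C4), the following hold uniformly over the links.

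(i) For each $A>0$ there is $c>0$ such that, if $n\le c\,ds^{k+1}$, then for any SQ procedure with at most $p^A$ queries, the expectations under $P_0$ are valid answers under $P_B$ to all its queries, with probability $1-o(1)$.

(ii) There is $c>0$ such that, if $n\le c\,d\,(s\log p/K)^{k+1}\log p$, then every statistic $T$ of order $K$ with finite variance under $P_0^n$ satisfies
\[
|E_BE_{P_B^n}T-E_{P_0^n}T|\le o(1)\{\mathrm{Var}_{P_0^n}(T)\}^{1/2}.
\]
\end{theorem}

\begin{theorem}\label{t32}
In the setting of Theorem \ref{t31}(i), there are valid answers for which the following hold with probability $1-o(1)$, even if the procedure knows the links.

(i) Its estimator of $Q$ has $L_1$ error at least a constant $c(t,L)>0$.

(ii) Its unit vectors $\hat\beta_l$ satisfy $\max_l|\hat\beta_l^T\beta_l|=o(1)$.

(iii) If it selects $s$ variables for each index, no selected variable belongs to the support of that index.
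\end{theorem}

We now combine the bounds. The degree of a link is its degree as a polynomial. It is $\infty$ if the link is not almost everywhere equal to a polynomial.

\begin{theorem}[Degree law]\label{t33}
Suppose that (C1)--(C3) hold and that all links equal a fixed nonzero function $m$ of degree $D\in\{1,2,\dots,\infty\}$. Let
\begin{equation}\label{regime}
s\to\infty,\quad d/\log s\to\infty,\quad(ds)^2\le p^{1-\zeta},\quad p=s^{O(1)},\quad n=\lceil ds^\alpha\rceil,
\end{equation}
for fixed $\zeta\in(0,1)$ and $\alpha>0$. Consistency refers to $L_1$ estimation of $Q$, uniformly over the loadings and the error law.

(i) If $\alpha>1$, exhaustive search is consistent for every fixed $\kappa$.

(ii) If $\alpha>D$, the linear program (\ref{lp}) with $k=D$ and its SQ version are consistent for every fixed $\kappa$.

(iii) If $\alpha<D$, then for all sufficiently small fixed $\kappa$, no SQ procedure with $p^{O(1)}$ queries is consistent.
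\end{theorem}

\begin{remark}
Under $P_B$, the error clipped to $[-1,1]$ is independent of $(X,Z)$. Only the sizes of the larger errors depend on the covariates. The sandwich matrices of \cite{LL} involve the error only through its density at zero, so they are the same as for independent errors. The obstacle lies in reaching a neighborhood of the truth. Note, however, that $\kappa$ is small, so most errors fall outside $[-1,1]$.
\end{remark}

\begin{remark}
The construction needs several indices. Suppose $d=1$ and $m$ is continuous and strictly increasing, and let $y_0$ be the $\tau$th quantile of $Y$. Under (C3), $E\{\tau-I(Y\le y_0)\mid Z\}$ has mean zero and has the sign of $m(Z^T\beta)-y_0$. It is therefore positively correlated with $Z^T\beta$. No error law can hide even the first moment.
\end{remark}

\begin{remark}
When $D=\infty$, the constant $\kappa$ in Theorem \ref{t31} decreases with $k$. Some such dependence is natural: for fixed $\kappa$, Theorem \ref{t21} reaches any fixed accuracy with a fixed $k$. If the density bound tends to zero, however slowly, Theorem \ref{t33}(iii) rules out every $\alpha$.
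\end{remark}

\section{Identification of Linear Components}\label{s4}

A further aim of \cite{LL} is to decide which links are linear. The law $P_0$ in Theorem \ref{t31} does not depend on the links, so that theorem also applies to this problem.

Let $m$ be a known link of degree $D\ge2$, and suppose that each $m_l$ is either $m$ or the identity. With the linear program, we declare $m_l$ linear if $\|\hat F_l-\Pi_1\hat F_l\|_2\le\|m-\Pi_1m\|_2/2$. With exhaustive search, we use the same rule with $L_1$ distances to the affine functions.

\begin{theorem}\label{t41}
Suppose that (C1)--(C3) and (\ref{regime}) hold, that $d$ is even, and that a uniformly random half of the links equal $m$.

(i) For every fixed $\kappa$, the proportion of misclassified links tends to zero in probability for exhaustive search if $\alpha>1$, and for the linear program with $k=D$ if $\alpha>D$.

(ii) Let $\alpha<D$ and let $\kappa$ be a sufficiently small constant. For every SQ procedure with $p^{O(1)}$ queries, there are random loadings, error laws and valid answers for which the expected proportion of misclassified links is at least $1/2-o(1)$.
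\end{theorem}

\section{Illustrative examples}\label{s5}

All links below are understood to be centered.

\textsc{Example 1.} The simulations in \cite{LL} use multiples of $u^2$, $u^3$, $e^u$ and $\sin(\pi u/2)$. Take any one of them as the common link in the regime (\ref{regime}). The SQ thresholds for the first two are $ds^2$ and $ds^3$, up to logarithms. For the last two, no power of $s$ works for all $\kappa$. The last three have nonzero average derivative, so their mean models are estimable when $n\gg ds\log p$ by \cite{Na}.

\textsc{Example 2.} Let $X_2,\dots,X_d$ be random signs, let $d$ be a large constant, and let the common link have degree at least seven. Take $s=\lceil p^{0.48}\rceil$, $k=6$ and $n=\lceil p^{3.3}\rceil$. Then $p^3=o(n)$, which is the growth condition of Theorem 2.1 in \cite{LL}, yet Theorem \ref{t32} applies. There is no contradiction, since their theorem concerns a root near the truth and assumes bounded indices.

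\textsc{Example 3.} The proof of Theorem \ref{t31} is unchanged if all $X_l$ equal one and $d\ge C_*$. The model is then projection pursuit quantile regression, or a network with one hidden layer. For $m(u)=\max(u,0)$, the squared Hermite coefficients of even order $j$ are of order $j^{-5/2}$, so $r_k^2\asymp k^{-3/2}$. With density bound $\kappa$ and sufficiently many hidden units, the exponent of $s$ in the lower bound is therefore at least $c\{\log(1/\kappa)\}^{2/5}$.

\section{Concluding remarks}\label{s6}

With Gaussian index covariates and many sparse indices, the usual density condition of quantile regression is enough for estimation but not for efficient SQ estimation. Over all constants in that condition, the sample exponent equals the degree of the link. A method of this type that does better must therefore assume more about the errors, and must do so away from the quantile.

The lower bounds concern SQ procedures and low-degree tests. They are not unconditional statements about all polynomial-time algorithms. We have not determined the threshold when $ds$ exceeds $\sqrt p$. Nor have we determined the exponent at a given $\kappa$: Theorem \ref{t21} is informative when $r_k^2\ll\kappa$, while Theorem \ref{t31} applies when $r_k^2\gtrsim k/\log(1/\kappa)$.

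\appendix
\section{Regularity conditions and proofs of lemmas and theorems}

Fix $L\ge2$, $\kappa\in(0,1/2]$ and $\zeta\in(0,1)$.

\medskip\noindent(C1) $Z\sim N(0,I_p)$ is independent of $X$, and $p\ge\max(d,2)$. Also $X_1=1$, and $X_2,\dots,X_d$ are independent with mean zero, variance one and $E\exp(X_l^2/L^2)\le2$.

\noindent(C2) $\|\beta_l\|_2=1$ and $\|\beta_l\|_0\le s$. Under $N(0,1)$, each $m_l$ has mean zero and $\|m_l\|_4\le L$.

\noindent(C3) Given $(X,Z)$, the error has a density that is at most $L$, and is at least $\kappa$ on $[-1,1]$.

\noindent(C4) $(ds)^2\le p^{1-\zeta}$. Either $d\ge C_*\log n$, or all $X_l\in\{-1,1\}$ and $d\ge C_*$.
\medskip

Centering the links only removes a term linear in $X$. The error densities constructed below also have uniformly bounded derivatives of every order.

We use two standard facts about a polynomial $P$ of degree at most $k$ in any number of independent standard normal variables. Hypercontractivity \cite{Jan} gives $\|P\|_q\le(q-1)^{k/2}\|P\|_2$ for $q\ge2$. With H\"older's inequality $\|P\|_2^3\le\|P\|_1\|P\|_4^2$, it gives
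\begin{equation}\label{hyp}
\|P\|_1\ge3^{-k}\|P\|_2 .
\end{equation}
The Carbery--Wright inequality \cite{CW} gives, for $k\ge1$, $P\ne0$ and an absolute constant $C$,
\begin{equation}\label{cw}
\Pr(|P|\le x\|P\|_2)\le Ckx^{1/k}.
\end{equation}

\subsection*{Technical lemmas}

Fix $k$ and $t$ as in Theorem \ref{t31}. Unless stated otherwise, $c$ and $C$ depend only on $(\tau,L,k,t)$. Let $U\sim N(0,I_d)$, let $U_{-l}$ omit the $l$th coordinate, and let $\mathcal P_k$ be the polynomials in $U$ of degree at most $k$. Put $h_l=m_l-\Pi_km_l$, so that $\|h_l\|_4\le C$. For $a\in\mathbb R^d$, which will be $X/\sqrt d$, define
\[
g=\sum_la_lm_l(U_l),\qquad G=\sum_la_lh_l(U_l),\qquad\sigma^2=EG^2 .
\]
Thus $g-G\in\mathcal P_k$. Call $a$ \emph{$\eta$-regular} if
\[
\|a\|_2^2\le2,\qquad\|a\|_\infty\le\eta,\qquad\sigma^2\ge t^2/2 .
\]

\begin{lemma}\label{l1}
If $a$ is $\eta$-regular, $P\in\mathcal P_k$ and $v\in\mathbb R$, then
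\[
\big|Ee^{i(vG+P)}-e^{-\sigma^2v^2/2}Ee^{iP}\big|\le C\eta|v|(v^2+\|P\|_2^2).
\]
\end{lemma}

\begin{proof}
We derive a differential equation for the characteristic function, as in \cite{Tik}. Let $\Delta_l=P-E(P\mid U_{-l})$. Each Hermite term of $P$ involves at most $k$ coordinates, so $\sum_l\|\Delta_l\|_2^2\le k\|P\|_2^2$.

Put $V=vG+P$ and $V_l=va_lh_l+\Delta_l$. Then $V-V_l$ is a function of $U_{-l}$, and hypercontractivity gives
\[
\sum_l\|V_l\|_4^2\le C(v^2+\|P\|_2^2).
\]
Since $h_l$ is orthogonal to polynomials of degree at most $k$ in $U_l$, we have $E(h_l\mid U_{-l})=0$ and $E(h_l\Delta_l\mid U_{-l})=0$. Expanding $e^{iV_l}$ to first order yields
\[
\big|E(h_le^{iV})-iva_l\|h_l\|_2^2Ee^{i(V-V_l)}\big|\le E(|h_l|V_l^2)\le C\|V_l\|_4^2 .
\]
Also $|Ee^{i(V-V_l)}-Ee^{iV}|\le\|V_l\|_2$.

Let $\psi(v)=Ee^{iV}$, so that $\psi'(v)=i\sum_la_lE(h_le^{iV})$. The preceding bounds give
\[
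|\psi'(v)+\sigma^2v\psi(v)|\le C\sum_l|a_l|\big(\|V_l\|_4^2+|va_l|\,\|V_l\|_2\big)\le C\eta(v^2+\|P\|_2^2).
\]
Multiplying by $e^{\sigma^2v^2/2}$ and integrating from zero proves the lemma.
\end{proof}

\begin{lemma}\label{l2}
There are $\eta>0$ and $\gamma=\exp\{-C_0(k+1)/t^2\}$, with $C_0=C_0(L)$ and $\eta=\eta(L,k,t)$, such that the following holds. For every $\eta$-regular $a$, either sign, and every $P\in\mathcal P_k$ with $EP\ge-\gamma\|P\|_2$,
\[
E\{P_+I(3\le\pm g\le4)\}\ge\gamma\|P\|_2,\qquad P_+=\max(P,0).
\]
\end{lemma}

\begin{proof}
Take $C_0$ large enough that $\gamma\le3^{-k}/2$. If no $\eta$ works, there is a sequence of counterexamples with $\eta\to0$, $\|P\|_2=1$ and a common sign. The dimension and the links may vary along it.

Pass to a subsequence on which $\sigma^2\to\sigma_*^2\in[t^2/2,2L^2]$, the variance of $g-G$ converges, and $(P,g-G)$ converges in law to some $(P^*,g^*)$. We have $\sum_la_l^4\|\Pi_km_l\|_4^4\le C\eta^2\to0$. By Lyapunov's theorem, $g^*$ is centered normal with variance in $[0,2L^2]$.

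Apply Lemma \ref{l1} to linear combinations of $P$ and $g-G$. It shows that $(P,g-G,G)$ converges in law to $(P^*,g^*,G^*)$, where $G^*\sim N(0,\sigma_*^2)$ is independent of $(P^*,g^*)$.

By (\ref{hyp}), $EP_+=(\|P\|_1+EP)/2\ge3^{-k}/4$. Uniform integrability gives the same bound for $P^*$, and $\|P^*\|_2\le1$. Choose $R=C(L)\sqrt{k+1}$ with $\Pr(|g^*|>R)\le9^{-k}/64$. The Cauchy--Schwarz inequality then gives $E\{P^*_+I(|g^*|\le R)\}\ge3^{-k}/8$. Conditioning on $(P^*,g^*)$, we obtain
\[
E[P^*_+I\{3\le\pm(g^*+G^*)\le4\}]\ge\frac{3^{-k}}8\cdot\frac{\exp\{-(R+4)^2/t^2\}}{4L}\ge2\gamma
\]
for large $C_0$. Since $g^*+G^*$ has no atoms, the left side is the limit of the corresponding expectations along the sequence. These are less than $\gamma$, a contradiction.
\end{proof}

From now on, \emph{regular} means $\eta$-regular for this $\eta$. Put $\Gamma=2/\gamma$. Let $\chi$ be the piecewise linear function that equals one on $[3,4]$ and vanishes outside $(2,5)$.

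For a function $F$ of $U$ and a number $q$, write $F\simeq q$ if $E(FP)=qEP$ for all $P\in\mathcal P_k$. Let $F^{(l)}$ be $F$ with $U_l$ replaced by an independent copy, and put $\partial_lF=\|F-F^{(l)}\|_2$. The bounds on $\partial_l$ below will supply the factor $d$ in the threshold.

\begin{lemma}\label{l3}
Let $a$ be regular, and let $\omega$ be $\chi(g)$ or $\chi(-g)$. If $q>0$ and $\|F\|_2\le q/\Gamma$, there is a function $b$ with
\[
0\le b\le\Gamma q\,\omega,\qquad F+b\simeq q,\qquad\partial_lb\le C(\partial_lF+q|a_l|)\quad\text{for all }l .
\]
If $F$ is jointly measurable in $(a,U)$, so is $b$.
\end{lemma}

\begin{proof}
By scaling, take $q=1$. On $\mathcal P_k$ define the convex function
\[
\mathcal J(P)=\Gamma E\{\omega\log(1+e^P)\}+E\{(F-1)P\}.
\]
We have $\Gamma E(\omega P_+)-EP\ge\gamma\|P\|_2$. This follows from Lemma \ref{l2} if $EP\ge-\gamma\|P\|_2$, and is immediate otherwise. Hence $\mathcal J(P)\ge\|P\|_2/\Gamma$, while $\mathcal J(0)\le\Gamma$.

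Lemma \ref{l2} with $P=1$ gives $\Pr(\omega=1)\ge\gamma$, so $\mathcal J$ is strictly convex. It therefore has a unique minimizer $P$, which is measurable in $a$ and satisfies $\|P\|_2\le\Gamma^2$. Put $\Psi(x)=e^x/(1+e^x)$ and $b=\Gamma\omega\Psi(P)$. The first-order condition is exactly $F+b\simeq1$.

It remains to bound $\partial_lb$. Let $\Delta=P-P^{(l)}$. The function $P-E(P\mid U_{-l})$ has mean zero and lies in $\mathcal P_k$. Thus
\[
E[\{(F+b)-(F+b)^{(l)}\}\Delta]=2E[(F+b)\{P-E(P\mid U_{-l})\}]=0 .
\]
Moreover,
\begin{equation}\label{bdiff}
b-b^{(l)}=\Gamma\omega\{\Psi(P)-\Psi(P^{(l)})\}+\Gamma(\omega-\omega^{(l)})\Psi(P^{(l)}),
\end{equation}
and $\partial_l\omega\le\partial_lg\le2L|a_l|$. It follows that
\[
\Gamma E[\omega\{\Psi(P)-\Psi(P^{(l)})\}\Delta]\le(\partial_lF+2L\Gamma|a_l|)\|\Delta\|_2 .
\]

The integrand on the left is nonnegative. For a large constant $R$, the event $\{\omega=1,\ |P|\le R,\ |P^{(l)}|\le R\}$ has probability at least $\gamma/2$. On this event the integrand is at least $\Psi'(R)\Delta^2$. By (\ref{cw}), $|\Delta|\ge c\|\Delta\|_2$ outside an event of probability $\gamma/4$. The left side is therefore at least $c\|\Delta\|_2^2$. Hence $\|\Delta\|_2\le C(\partial_lF+|a_l|)$, and (\ref{bdiff}) completes the proof.
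\end{proof}

Fix an even, nonnegative, infinitely differentiable function $\varphi$, supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}\varphi(y-j)=1$. It is a density, and we write $\Phi$ for its distribution function. The response will be $Y=J+\xi$, where $J$ is an integer and $\xi\sim\varphi$ is independent of everything else. The next lemma gives the conditional law of $J$.

\begin{lemma}\label{l4}
There are $\kappa\ge\exp\{-C_1(k+1)/t^2\}$ and a probability vector $(q_j^*)_{j\in\mathbb Z}$, depending only on $(\tau,L,k,t)$, with $q_j^*\ge2\kappa/(1+j^2)$ and $\sum_jq_j^*\Phi(-j)=\tau$, for which the following holds. For every $a$ there are nonnegative functions $\pi_j$ of $U$, summing to one and jointly measurable in $(a,U)$, such that:

(a) $\sum_j\pi_j\Phi(g-j)=\tau$, and $\sum_j\pi_j\varphi(y-j)=\kappa$ whenever $|y-g|\le1$;

(b) if $a$ is regular, then $\pi_j\simeq q_j^*$ for all $j$, and $\sum_j(\partial_l\pi_j)^2/q_j^*\le Ca_l^2$ for all $l$;

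(c) if $a$ is not regular, then $\sum_j\|\pi_j-q_j^*\|_2^2/q_j^*\le C(1+\|a\|_2^2)$.
\end{lemma}

\begin{proof}
Let $M=\lceil C_2\Gamma^4\rceil$, where $C_2=C_2(\tau,L)$ is large, and put $\kappa=1/M$. This has the stated size. Write $\tau_-=\tau$ and $\tau_+=1-\tau$. Mass placed at an integer $j$ with $|j-g|\ge2$ puts $Y$ entirely on one side of $g$, and adds nothing to the density on $[g-1,g+1]$.

\emph{Mass near the quantile.} Define
\[
\nu_j=\kappa\min\{1,(3-|j-g|)_+\},\qquad\nu_-=\sum_j\nu_j\Phi(g-j),\qquad\nu_+=5\kappa-\nu_- .
\]
Then $\sum_j\nu_j=5\kappa$, and $\nu_j=\kappa$ when $|j-g|\le2$. With $\vartheta=\min\{1,(|g|-M)_+\}$, put
\[
\mu_j=\nu_j+\vartheta\{(\tau_--\nu_-)\varphi(j-g+3)+(\tau_+-\nu_+)\varphi(j-g-3)\}.
\]
The added masses lie at distance more than two from $g$. Where $\vartheta=1$, the $\mu_j$ sum to one and satisfy (a). For irregular $a$, we let $\pi_j$ be $\mu_j$ with $\vartheta$ replaced by one.

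Now let $a$ be regular. Then $Eg^4\le12L^4$, and
\[
\mu_j\le\{\kappa+I(|j|\ge M-4)\}I(|g-j|\le4).
\]
By Markov's inequality there is $C_3=C_3(L)\ge1$ such that $\|\mu_j\|_2\le q_j/\Gamma$, where
\[
q_j=C_3\Gamma\,\frac{\kappa+I(|j|\ge M-4)}{1+j^2},\qquad\bar q=\sum_jq_j\le C(L)\Gamma\kappa .
\]

\emph{Matching moments at each integer.} Lemma \ref{l3} gives $b_j$ with $\mu_j+b_j\simeq q_j$ and $0\le b_j\le\Gamma q_j$. We use $\omega=\chi(g)$ for $j\le0$ and $\omega=\chi(-g)$ for $j>0$. Thus $b_j\ne0$ implies $j<g-2$ in the first case and $j>g+2$ in the second. The masses assigned so far to $\{Y\le g\}$ and $\{Y>g\}$ are
\[
T_-=\nu_-+\vartheta(\tau_--\nu_-)+\sum_{j\le0}b_j,\qquad T_+=\nu_++\vartheta(\tau_+-\nu_+)+\sum_{j>0}b_j .
\]
They satisfy $\|T_\pm\|_2\le2\Gamma\bar q$ and $T_-+T_+\simeq\bar q$.

\emph{Matching moments on each side of the quantile.} Put $\theta=2\Gamma^2\bar q$. Lemma \ref{l3} gives $w_-$ and $w_+$ with
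\[
0\le w_-\le\Gamma\theta\chi(g),\qquad0\le w_+\le\Gamma\theta\chi(-g),\qquad T_\pm+w_\pm\simeq\theta .
\]
Place both at $j=0$. The mass $w_-$ then lies below $g-2$, and $w_+$ lies above $g+2$. Also $w_-+w_+\simeq2\theta-\bar q$.

\emph{The remaining mass.} Let $e_\pm=\tau_\pm-T_\pm-w_\pm$, so that $e_\pm\simeq\tau_\pm-\theta$. If $|g|<5$, then $\vartheta=0$ and
\[
T_\pm+w_\pm\le5\kappa+\Gamma\bar q+\Gamma\theta\le C(L)\Gamma^4\kappa<\min(\tau_-,\tau_+)
\]
for large $C_2$. If $|g|\ge5$, all $b_j$ and $w_\pm$ vanish, and $e_\pm=(1-\vartheta)(\tau_\pm-\nu_\pm)$. Thus $e_\pm\ge0$ everywhere, and $e_\pm=0$ when $|g|\ge M+1$. Define
\begin{align*}
\pi_j&=\mu_j+b_j+(w_-+w_+)I(j=0)+e_-I(j=-M-3)+e_+I(j=M+3),\\
q_j^*&=q_j+(2\theta-\bar q)I(j=0)+(\tau_--\theta)I(j=-M-3)+(\tau_+-\theta)I(j=M+3).
\end{align*}
The total masses below and above $g$ are $\tau_-$ and $\tau_+$, and $\pi_j=\kappa$ when $|j-g|<2$. This proves (a). By construction $\pi_j\simeq q_j^*$, and $q_j^*\ge q_j\ge2\kappa/(1+j^2)$. The first two terms of $q_j^*$ are symmetric in $j$ and have total mass $2\theta$. Hence $\sum_jq_j^*\Phi(-j)=\theta+(\tau-\theta)=\tau$.

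\emph{The bounds in (b) and (c).} Each $\mu_j$ is a $C$-Lipschitz function of $g$ that vanishes unless $|g-j|\le4$. By the Cauchy--Schwarz inequality and (C2),
\[
\sum_j(1+j^2)(\partial_l\mu_j)^2\le CE[\{1+g^2+(g^{(l)})^2\}(g-g^{(l)})^2]\le Ca_l^2 .
\]
Lemma \ref{l3} and $q_j\le C/(1+j^2)$ give the same bound with $b_j$ in place of $\mu_j$. By the Cauchy--Schwarz inequality, $\sum_j\partial_lb_j\le C|a_l|$. The other terms of $T_\pm$ are Lipschitz in $g$, so $\partial_lT_\pm\le C|a_l|$. Lemma \ref{l3} then gives $\partial_lw_\pm\le C|a_l|$, and hence $\partial_le_\pm\le C|a_l|$. Since $1/q_j^*\le C(1+j^2)$, (b) follows.

For irregular $a$, we have $\pi_j\le I(|g-j|\le4)$. The sum in (c) equals $\sum_j\|\pi_j\|_2^2/q_j^*-1$, which is at most $CE(1+g^2)\le C(1+\|a\|_2^2)$.
\end{proof}

We can now define the laws in Theorem \ref{t31}. Under $P_B$, put $a=X/\sqrt d$ and $U=B^TZ$, so that $g=Q(X,Z)$. Draw $J=j$ with probability $\pi_j$, and set $Y=J+\xi$. By Lemma \ref{l4}(a) and $\varphi\le1$, model (\ref{model}) and (C3) hold, and the error density equals $\kappa$ on $[-1,1]$.

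Under $P_0$, draw $J$ from $q^*$ independently of $(X,Z)$. Then $Y$ has density $f_0(y)=\sum_jq_j^*\varphi(y-j)$, whose $\tau$th quantile is zero.

For the lower bounds we may reveal $J$ and $\xi$. The likelihood ratio of one observation is then $W_B=\pi_J/q_J^*$. Put
\[
\Xi(B,B')=E_{P_0}\{(W_B-1)(W_{B'}-1)\},
\]
and let $N$ be the number of coordinates of $Z$ used by both $B$ and $B'$. If $B$ is fixed and $B'$ is random, a union bound and (C4) give
\begin{equation}\label{over}
\Pr(N\ge i)\le\binom{ds}i(ds/p)^i\le p^{-\zeta i}.
\end{equation}

\begin{lemma}\label{l5}
Under (C4) with $C_*$ large enough, for all large $n$,
\[
|\Xi(B,B')|\le C\min\Big\{1,\frac{N^{k+2}}{ds^{k+1}}\Big\}+n^{-2}.
\]
\end{lemma}

\begin{proof}
Write $F_j=\pi_j-q_j^*$ and $U'=B'^TZ$. Then
\[
\Xi=E_X\sum_jE_Z\{F_j(U)F_j(U')\}/q_j^* .
\]

\emph{Irregular $a$.} We have $E\|a\|_2^2=1$ and $E\sigma^2=r_k^2\ge t^2$. Apply Bernstein's inequality to these two sums, and a union bound to $\|a\|_\infty$. For large $d$, this shows that $a$ is irregular with probability at most $Ce^{-cd}$. By Lemma \ref{l4}(c) and the Cauchy--Schwarz inequality, such $a$ contribute at most $Ce^{-cd/2}$. This is at most $n^{-2}$ when $d\ge C_*\log n$. If all $X_l\in\{-1,1\}$ and $d\ge\eta^{-2}$, then $a$ is always regular.

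\emph{Regular $a$.} Let $S$ index the columns of $B$ that use a shared coordinate, and define $S'$ likewise for $B'$. Both sets have size at most $\min(N,d)$. The other coordinates of $U$ and $U'$ are independent of all the rest. We may therefore replace $F_j(U)$ by $F_{j,S}=E(F_j\mid U_S)$, and $F_j(U')$ by $F_{j,S'}$.

These functions contain only Hermite terms of degree greater than $k$. On terms of degree $i$, the covariance is given by the operator $(B^TB')^{\otimes i}$, and different degrees are uncorrelated \cite{Jan}. Since $\|B^TB'\|_{\rm op}\le1$,
\[
|E_Z\{F_j(U)F_j(U')\}|\le\|B^TB'\|_{\rm op}^{k+1}\|F_{j,S}\|_2\|F_{j,S'}\|_2 .
\]
The entries of $B^TB'$ are nonnegative and sum to $N/s$, so $\|B^TB'\|_{\rm op}\le\min(1,N/s)$.

Every Hermite term of $F_{j,S}$ involves a coordinate in $S$, so $\|F_{j,S}\|_2^2\le\sum_{l\in S}(\partial_l\pi_j)^2$. By Lemma \ref{l4}(b) and $Ea_l^2=1/d$, regular $a$ contribute at most $C\min(1,N/s)^{k+1}\min(N,d)/d$.
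\end{proof}

\subsection*{Proofs of the theorems}

\noindent\textbf{Proof of Theorem \ref{t21}.} Here constants depend only on $(k,L)$. Let
\[
\mathcal R(F)=E\{\rho_\tau(Y-F)-\rho_\tau(Y-Q)\}=E\int_0^{F-Q}\{P(\varepsilon\le v\mid X,Z)-\tau\}\,dv .
\]
Put $\mathcal D(F)=E\min\{|F-Q|,(F-Q)^2\}$. Condition (C3) and the Cauchy--Schwarz inequality give
\begin{equation}\label{risk}
\frac\kappa2\mathcal D(F)\le\mathcal R(F)\le\frac L2\|F-Q\|_2^2,\qquad\|F-Q\|_1\le\mathcal D(F)^{1/2}+\mathcal D(F).
\end{equation}
The check loss is $1$-Lipschitz. By symmetrization and the contraction inequality \cite[Theorem 4.12]{LT}, a minimizer $\hat F$ of $\mathcal L_n$ over a class $\mathcal F$ satisfies
\begin{equation}\label{erm}
E\mathcal R(\hat F)\le\inf_{\mathcal F}\mathcal R+8E\sup_{F\in\mathcal F}\Big|\frac1n\sum_i\epsilon_iF(X_i,Z_i)\Big|,
\end{equation}
where the $\epsilon_i$ are independent random signs.

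The entries of $\phi$ are orthonormal. Let $Q_k$ be $Q$ with each $m_l$ replaced by $\Pi_km_l$, so that $\|Q-Q_k\|_2=r_k$. Its coefficient vector has at most $kds^k$ nonzero entries and Euclidean norm at most $L$. It therefore lies in the $\ell_1$ ball of radius $\Lambda=L(kds^k)^{1/2}$ used in (\ref{lp}).

There are $N_\phi\le kdp^k$ features, each with $L_q$ norm at most $Cq^{(k+1)/2}$. Apply Khintchine's inequality with $q=\max\{2,\log(np)\}$. It bounds the last term of (\ref{erm}) by
\[
C\Lambda N_\phi^{1/q}q^{(k+2)/2}n^{-1/2}\le C\Lambda\{\log^{k+2}(np)/n\}^{1/2}.
\]
Thus $E\mathcal D(\hat Q)\le\delta_n$, and (i) follows from (\ref{risk}).

For (ii), let $F_l=(\Pi_km_l)(Z^T\beta_l)$. Taking fourth moments first in $X$ and then in $Z$ gives $\|\hat Q-Q_k\|_4\le C\|\hat Q-Q_k\|_2$. By H\"older's inequality,
\[
\Big(\frac1d\sum_l\|\hat F_l-F_l\|_2^2\Big)^{1/2}=\|\hat Q-Q_k\|_2\le C\|\hat Q-Q_k\|_1\le C(\|\hat Q-Q\|_1+r_k).
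\]
Consider the maps $A_lv=v^T\nabla F_l$ and $\hat A_lv=v^T\nabla\hat F_l$ from $\mathbb R^p$ to $L_2$. The first has rank one, right singular vector $\beta_l$, and norm $\|(\Pi_km_l)'\|_2\ge\|\Pi_km_l\|_2$. The second singular value of $\hat A_l$ is at most $\|\hat A_l-A_l\|\le\sqrt k\|\hat F_l-F_l\|_2$. Hence
\[
\|\Pi_km_l\|_2\sin\angle(\hat\beta_l,\beta_l)\le\|A_l(I-\hat\beta_l\hat\beta_l^T)\|\le2\sqrt k\|\hat F_l-F_l\|_2 ,
\]
which proves (ii).

For the SQ version we use inexact gradients, as in \cite{FGV}. The convex function $\lambda\mapsto\mathcal R(\lambda^T\phi)$ has gradient $E[\{I(Y\le\lambda^T\phi)-\tau\}\phi]$, with entries in $[-1,1]$. Clipping the last factor at $C\log^{(k+1)/2}(np)$ changes each entry by at most $n^{-1/2}$. One query per entry therefore gives an estimate in $[-1,1]$ with error at most $e_n=C\{\log^{k+1}(np)/n\}^{1/2}$.

Run $nN_\phi$ steps of projected gradient descent on the $\ell_1$ ball with these estimates. The ball has Euclidean diameter $2\Lambda$, and the estimates have norm at most $N_\phi^{1/2}$. The average linear regret is thus at most $C\Lambda n^{-1/2}$ \cite{Zin}. By convexity, the average iterate has risk at most $\mathcal R(Q_k)+C\Lambda n^{-1/2}+2\Lambda e_n$. The rest of the proof is unchanged. \hfill$\square$

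\medskip\noindent\textbf{Proof of Theorem \ref{t22}.} Fix $k$ and $R$. The functions $H_j([\cdot]_R)$ are Lipschitz, and $\|b_l\|_1\le\sqrt s$. Apply the contraction inequality to each pair $(l,j)$ in (\ref{ex}). The last term of (\ref{erm}) is then at most
\[
C(k,R,L)\sqrt d\,\Big\{n^{-1/2}+\sqrt s\max_lE\Big\|\frac1n\sum_i\epsilon_iX_{il}Z_i\Big\|_\infty\Big\}\le C(k,R,L)\Big(\frac{ds\log p}n\Big)^{1/2}.
\]
Here we used that the sum is Gaussian given the $\epsilon_i$ and $X_i$.

The class (\ref{ex}) contains a function within $L_2$ distance $r_k+L\sum_{j\le k}\|H_j-H_j([\cdot]_R)\|_2$ of $Q$. This distance can be made arbitrarily small by choosing first $k$ and then $R$, because the links come from a fixed finite set. A diagonal choice of $(k,R)$, together with (\ref{risk}) and (\ref{erm}), proves the theorem. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{t31}.} The laws were defined after Lemma \ref{l4}. For (i) we use the correlation argument of \cite{FGRVX}.

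Fix a query $\psi$, with mean $e_0$ and variance $v$ under $P_0$, and mean $e_B$ under $P_B$. If $|e_B-e_0|^2\le v/(2n)$, then
\[
|e_B-e_0|^2\le\frac{e_0(1-e_0)}{2n}\le\frac{e_B(1-e_B)+|e_B-e_0|}{2n}.
\]
In that case $e_0$ is a valid answer in the sense of (\ref{tol}).

Let $\mathcal S$ be the set of $B$ with $e_B-e_0>\{v/(2n)\}^{1/2}$, and suppose it has probability $\mu>0$. Average the identity $e_B-e_0=E_{P_0}\{(\psi-e_0)(W_B-1)\}$ over $\mathcal S$, and apply the Cauchy--Schwarz inequality. With Lemma \ref{l5} and (\ref{over}), this gives, for every integer $i\ge1$,
\[
\frac1{2n}\le E\{\Xi(B,B')\mid B,B'\in\mathcal S\}\le\frac{Ci^{k+2}}{ds^{k+1}}+n^{-2}+\frac{Cp^{-\zeta i}}\mu .
\]
Take $i=\lceil(A+k+2)/\zeta\rceil$. Then choose $c\le1$ so that the first term on the right is at most $1/(8n)$. For $n\ge8$ we obtain $\mu\le4Cnp^{-\zeta i}\le4Cp^{-A-1}$, since $n\le p^{k+1}$. The same bound holds for deviations of the opposite sign.

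Fix the random seed of the procedure and run it with the answers $e_0$. Its queries then do not depend on $B$. By a union bound, all the answers are valid with probability at least $1-8C/p$. This proves (i).

For (ii), expand $\prod_{i\le n}\{1+(W_{B,i}-1)\}$ over subsets of the observations. Terms belonging to different subsets are orthogonal under $P_0^n$. A statistic of order $K$ is orthogonal to every term with more than $K$ factors. By the Cauchy--Schwarz inequality, it suffices to show that
\[
E_{B,B'}\sum_{j=0}^K\binom nj\Xi(B,B')^j\le1+o(1).
\]
Put $y=CnN^{k+2}/(ds^{k+1})$. By Lemma \ref{l5}, the sum is at most $e^{1/n}\sum_{j\le K}y^j/j!$. Let $z=(yK^{k+1})^{1/(k+2)}$. Since $j!\le K^j$ for $j\le K$,
\[
\sum_{j\le K}\frac{y^j}{j!}\le\sum_{j\ge0}\Big(\frac{z^j}{j!}\Big)^{k+2}\le e^{(k+2)z}\le p^{\zeta N/2}.
\]
The last step uses the bound on $n$ with $c$ small. Finally, (\ref{over}) gives $Ep^{\zeta N/2}\le1+\sum_{i\ge1}p^{-\zeta i/2}=1+o(1)$. \hfill$\square$

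\medskip\noindent\textbf{Proof of Theorem \ref{t32}.} Answer each query by its mean under $P_0$ when that is valid, and by its true mean otherwise. By Theorem \ref{t31}(i), with probability $1-o(1)$ the output coincides with one that is independent of $B$. It thus suffices to treat a fixed output.

For (i), write $Q_B$ for the quantile function. If $N=0$, then $\|Q_B-Q_{B'}\|_2^2=2d^{-1}\sum_l\|m_l\|_2^2\ge2t^2$. Also $\|Q_B-Q_{B'}\|_4\le C(L)$. By H\"older's inequality, $\|Q_B-Q_{B'}\|_1\ge2c$ for some $c=c(t,L)>0$. Any two $B$ for which the output is at distance less than $c$ from $Q_B$ must therefore have $N\ge1$. By (\ref{over}), the set of such $B$ has probability at most $p^{-\zeta}$.

For (ii), $(\hat\beta_l^T\beta_l)^2$ is at most the sum of $\hat\beta_{lj}^2$ over the support of $\beta_l$. That sum has mean $s/p$, so $E\max_l(\hat\beta_l^T\beta_l)^2\le ds/p\to0$.

For (iii), the expected total number of correct selections is $ds^2/p\to0$. \hfill$\square$

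\medskip\noindent\textbf{Proof of Theorem \ref{t33}.} Under (\ref{regime}), $\log(np)=O(\log s)$. Part (i) follows from Theorem \ref{t22}. Part (ii) follows from Theorem \ref{t21}, since $r_D=0$.

For (iii), take $k=\lfloor\alpha\rfloor$. Then $k<D$, so $t=\min(1,r_k)$ is a positive constant. Condition (C4) holds eventually, and $n=o(ds^{k+1})$. Theorem \ref{t32}(i) applies, and its laws satisfy (C3) for every smaller $\kappa$ as well. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{t41}.} Write $F_l=m_l(Z^T\beta_l)$. For the linear program, the proof of Theorem \ref{t21} shows that $d^{-1}\sum_l\|\hat F_l-F_l\|_2^2\to0$ in probability. A misclassified link has $\|\hat F_l-F_l\|_2\ge\|m-\Pi_1m\|_2/2$. The proportion of such links therefore tends to zero.

For exhaustive search, let $\tilde F_l$ be the fitted components. The $L_1$ and $L_2$ norms of linear forms in $X$ are comparable under (C1). Conditioning on $Z$ gives
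\[
\|\tilde Q-Q\|_1\ge cE_Z\Big\{\frac1d\sum_l(\tilde F_l-F_l)^2\Big\}^{1/2}\ge\frac cd\sum_l\|\tilde F_l-F_l\|_1 .
\]
By Jensen's inequality given $Z^T\beta_l$, the $L_1$ distance from $m(Z^T\beta_l)$ to the affine functions of $Z$ equals the distance from $m$ to the affine functions on $\mathbb R$. This is a positive constant, and Theorem \ref{t22} completes the proof of (i).

For (ii), take $k=\lfloor\alpha\rfloor$ and $t=\min(1,\|m-\Pi_km\|_2/\sqrt2)$. Every assignment of the links has $r_k\ge t$, and all assignments share the same $P_0$. By Theorem \ref{t31}(i), with probability $1-o(1)$ the output coincides with one that is independent of the assignment. Such an output misclassifies each link with probability $1/2$. \hfill$\square$

\begin{thebibliography}{99}\small
\bibitem{BC} Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. \emph{Ann. Statist.} \textbf{39} 82--130.
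\bibitem{BGJ} Ben Arous, G., Gheissari, R. and Jagannath, A. (2021). Online stochastic gradient descent on non-convex losses from high-dimensional inference. \emph{J. Mach. Learn. Res.} \textbf{22}.
\bibitem{BBHLS} Brennan, M., Bresler, G., Hopkins, S., Li, J. and Schramm, T. (2021). Statistical query algorithms and low-degree tests are almost equivalent. \emph{Proc. COLT}.
\bibitem{CW} Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. \emph{Math. Res. Lett.} \textbf{8} 233--248.
\bibitem{CM} Chen, S. and Meka, R. (2020). Learning polynomials in few relevant dimensions. \emph{Proc. COLT}.
\bibitem{Chen} Chen, S., Wu, B., Lu, M., Yang, Z. and Wang, T. (2026). Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. arXiv:2606.15219.
\bibitem{Dam} Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. \emph{Proc. COLT}.
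\bibitem{Def} Defilippis, L., Krzakala, F., Loureiro, B. and Maillard, A. (2026). A noise sensitivity exponent controls large statistical-to-computational gaps in single- and multi-index models. arXiv:2603.17896.
\bibitem{DGKPX} Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A. and Xie, D. (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.
\bibitem{DIKR} Diakonikolas, I., Iakovidis, G., Kane, D. M. and Ren, L. (2025). Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv:2505.21475.
\bibitem{DKKTZ} Diakonikolas, I., Kane, D. M., Kontonis, V., Tzamos, C. and Zarifis, N. (2022). Learning general halfspaces with general Massart noise under the Gaussian distribution. \emph{Proc. STOC}.
\bibitem{DKPZ} Diakonikolas, I., Kane, D. M., Pittas, T. and Zarifis, N. (2021). The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. \emph{Proc. COLT}.
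\bibitem{DKRS} Diakonikolas, I., Kane, D. M., Ren, L. and Sun, Y. (2022). SQ lower bounds for learning single neurons with Massart noise. arXiv:2210.09949.
\bibitem{DKS} Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{Proc. FOCS}.
\bibitem{FGRVX} Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. \emph{J. ACM} \textbf{64}.
\bibitem{FGV} Feldman, V., Guzm\'an, C. and Vempala, S. (2017). Statistical query algorithms for mean vector estimation and stochastic convex optimization. \emph{Proc. SODA}.
\bibitem{Jan} Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\bibitem{KKMS} Kalai, A., Klivans, A., Mansour, Y. and Servedio, R. (2008). Agnostically learning halfspaces. \emph{SIAM J. Comput.} \textbf{37} 1777--1805.
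\bibitem{KB} Koenker, R. and Bassett, G. (1978). Regression quantiles. \emph{Econometrica} \textbf{46} 33--50.
\bibitem{KX} Kong, E. and Xia, Y. (2012). A single-index quantile regression model and its estimation. \emph{Econometric Theory} \textbf{28} 730--768.
\bibitem{LT} Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\bibitem{LL} Li, J. and Lv, J. (2018). High-dimensional varying index coefficient quantile regression model. arXiv:1809.00826.
\bibitem{MH} Ma, S. and He, X. (2016). Inference for single-index quantile regression models with profile optimization. \emph{Ann. Statist.} \textbf{44} 1234--1268.
\bibitem{MS} Ma, S. and Song, P. X.-K. (2015). Varying index coefficient models. \emph{J. Amer. Statist. Assoc.} \textbf{110} 341--356.
\bibitem{Na} Na, S., Yang, Z., Wang, Z. and Kolar, M. (2019). High-dimensional varying index coefficient models via Stein's identity. \emph{J. Mach. Learn. Res.} \textbf{20}.
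\bibitem{NR} Nourdin, I. and Rosi\'nski, J. (2014). Asymptotic independence of multiple Wiener--It\^o integrals and the resulting limit laws. \emph{Ann. Probab.} \textbf{42} 497--526.
\bibitem{Tik} Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. \emph{Theory Probab. Appl.} \textbf{25} 790--809.
\bibitem{Xia} Xia, Y., Tong, H., Li, W. K. and Zhu, L. (2002). An adaptive estimation of dimension reduction space. \emph{J. R. Stat. Soc. Ser. B} \textbf{64} 363--410.
\bibitem{Zin} Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. \emph{Proc. ICML}.
\end{thebibliography}
\end{document}
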